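# One Shared Offset Suffices: Eliminating Topological Errors in SVD Rotation Estimation Under Finite Symmetry

Claude

*Autonomous unpublished manuscript*

A continuous network cannot estimate every rotation of a symmetric object correctly. The self-selecting ensemble of [Xiang 2021] repairs this with four regression functions and a classifier, and that work asserts that the problem persists if the classes share a single regressed offset. We show that the answer depends on the output representation. With the SVD or QCQP representation, one Lipschitz offset, added to a constant chosen by the classifier, gives zero error on every input, for every finite symmetry. Four constants suffice for cyclic symmetry, which is optimal when the order is at least three. Seven suffice for dihedral symmetry, and at most 26 for polyhedral symmetry. With quaternions, every finite number $K$ of constants leaves a positive error. For objects with cyclic or no symmetry the least maximum error is $\Theta(1/K)$, compared with $\Theta(K^{-1/3})$ for pure classification. The 6D representation also leaves a positive error under nontrivial cyclic or dihedral symmetry about the $z$-axis. The results concern what a network can represent, not what training will find.

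CCS Concepts: • **Mathematics of computing** → **Algebraic topology**; • **Computing methodologies** → *Neural networks*.

Additional Key Words and Phrases: rotation, symmetry, ensembles, shared offset

## 1 INTRODUCTION

When an object has rotation symmetry, one view of it has several correct rotations, and none of them can be chosen continuously over all views. A network that regresses a rotation therefore makes large errors somewhere. [Xiang 2021] showed that four continuous regression functions remove these errors, if a classifier selects one of them for each input.

A cheaper design is older. In the hybrid method of [Mahendran et al. 2018], the classifier selects a constant *bucket*, and a regressed *offset* is added to it. If all buckets share the offset, the result is a self-selecting ensemble whose parts differ only in the bias of the last layer. Section 2.2 of [Xiang 2021] states that the continuity problem persists in this design. The statement has no proof and names no representation. If true in general, it would mean that the separate regression functions cannot be dispensed with.

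We find that they can. The SVD representation has singular points, at which a whole family of rotations fits the output equally well. We let the offset become singular exactly where the correct rotation has to jump, and let the bucket break the tie. For quaternions no such construction exists, and we measure the error that remains.

Our contributions are the following. We

- Construct, for every finite symmetry, an exact SVD or QCQP estimator with one shared offset and at most 26 buckets;
- Show that the same four buckets serve all cyclic symmetries about a given axis, and that four are necessary for order at least three;
- Prove that the least maximum error with quaternions and $K$ buckets is $\Theta(1/K)$ for cyclic or no symmetry, and lies between the orders $1/K^2$ and $1/K$ for the other finite symmetries;
- Prove a lower bound of order $1/K^2$ for the 6D representation under nontrivial cyclic or dihedral symmetry about the $z$-axis.

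## 2 RELATED WORKS

### 2.1 Rotation Representations

The 6D, SVD and QCQP representations were proposed for neural networks in [Zhou et al. 2019], [Levinson et al. 2020] and [Peretroukhin et al. 2020]. Comparisons such as [Brégier 2021; Geist et al. 2024] favor SVD over 6D on the basis of experiments, gradients and sensitivity to noise. The difference we prove is of another kind: with a shared offset, one has an error floor and the other does not.

[Scarvelis et al. 2024] observed that averaging the correct rotations of a symmetric object can produce a singular input for the SVD, and treated this as a failure of regression. Our construction produces such inputs deliberately. Other works design a representation for each symmetry [Saxena et al. 2009; Kriegler et al. 2026], whereas we keep the standard ones.

### 2.2 Combining Classification and Regression

[Pitteri et al. 2019] handled symmetry with several regressors and a classifier. The closest work is [Xiang 2021], with its earlier version [Xiang and Li 2020]. It proves that four independent functions suffice for every finite symmetry, and that three quaternion functions fail even without symmetry. We know of no earlier exact construction, or matching error bounds, for an offset shared by several buckets.

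## 3 MOTIVATING EXAMPLE: 2D ROTATION ESTIMATION

Consider a planar shape with $n$-fold symmetry, $n\ge1$. Its pose is an angle $t$ modulo $T=2\pi/n$. The network computes a continuous $T$-periodic offset $\delta(t)$, and the classifier adds one of the constants $c_1,\dots,c_K$. We can read the sum as an angle, or as a nonzero complex number whose argument is the angle.

**Theorem 1.** *With angle output, the least maximum error is $T/(2K)$, and it is attained with $\delta=0$. With complex output, two buckets give zero error.*

*Proof.* With angle output, $t-\delta(t)$ increases by $T$ over one period, so it takes every value modulo $T$. One of these is the midpoint of the longest gap between buckets, where the error is at least $T/(2K)$. Equally spaced buckets attain this bound.

With complex output, let $\delta(t)=t(T-t)e^{it}$ on $[0,T]$. The bucket $0$ is correct for $0<t<T$. At $t=0$ the offset vanishes and the bucket $1$ is correct. □

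In the second case the offset passes through the singular point $0$ of the representation, and changes branch there without a jump. In 2D there is only one such input, and a bucket can store its answer. In 3D the jumps occupy a surface, so one bucket must serve a whole piece of surface.

## 4 THEORETICAL RESULTS

The difference between the representations is how much of this surface a few buckets can serve. With quaternions, a pair of buckets permits a jump only near finitely many curves. With SVD, a single bucket can serve a flat piece of surface.

### 4.1 Shared-offset Ensembles

Let $R(q)$ be the rotation represented by a unit quaternion $q\in\mathrm{Sp}(1)\subset\mathbb H$. Let $G\subset\mathrm{SO}(3)$ be a finite group, and $\widehat G=R^{-1}[G]$. The input space is $X=\mathrm{SO}(3)/G=\mathrm{Sp}(1)/\widehat G$. An input $x=q\widehat G$ is a finite set of unit quaternions, closed under negation, which we call its *labels*. The error of an estimate $R(p)$ is $2\min_{q\in x}\angle(p,q)$, as in [Xiang 2021].

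A representation is a continuous map $D$ from an open subset of a vector space to $\mathrm{SO}(3)$. We use four:

- **Quaternion:** $y\mapsto R(y/|y|)$ for $y\in\mathbb H\setminus\{0\}$.
- **6D:** Gram–Schmidt applied to independent $y_1,y_2\in\mathbb R^3$. The first column of the result is $y_1/|y_1|$.
- **SVD:** a $3\times3$ matrix $B$ gives the rotation $M$ maximizing $\operatorname{tr}(B^TM)$, when it is unique.
- **QCQP:** a symmetric $4\times4$ matrix gives $R(q)$, where $q$ is a unit eigenvector for the smallest eigenvalue, when that eigenvalue is simple.

A *shared-offset ensemble* consists of constant vectors $c_1,\dots,c_K$ and a continuous function $\delta$ on $X$. Its parts are

$$f_i(x)=D(c_i+\delta(x)).\tag{1}$$

Let $e_i(x)$ be the error of $f_i(x)$, with $e_i(x)=\pi$ if $f_i(x)$ is undefined. The least maximum error is

$$\mathcal E_D(G,K)=\inf_{c,\delta}\ \sup_{x\in X}\ \min_i e_i(x).\tag{2}$$

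The ensemble is *exact* if at every input some part is defined and has zero error.

Equation 2 assumes a perfect classifier, so our lower bounds hold for all classifiers. The next lemma shows that our upper bounds survive when both the offset and the classifier are only approximated.

**Lemma 2.** *Suppose $\min_i e_i(x)<\theta\le\pi$ for all $x$. Then there are continuous weights $w_1,\dots,w_K$ and $\eta>0$ with the following property. If $\delta'$ and $w_i'$ are uniformly within $\eta$ of $\delta$ and $w_i$, and $i$ maximizes $w_i'(x)$, then $D(c_i+\delta'(x))$ is defined and has error less than $\theta$.*

*Proof.* The pairs $(x,y)$ for which $D(y)$ is defined and has error less than $\theta$ on $x$ form an open set. So the sets $U_i=\{e_i<\theta\}$ are an open cover of $X$. Let $w_i$ be a partition of unity with supports in the $U_i$. These supports are compact, so for small $\eta$ the perturbed part $i$ has error less than $\theta$ on the support of $w_i$. If also $\eta<1/(2K)$, every maximizer of $w_i'(x)$ has $w_i(x)\ge1/K-2\eta>0$. □

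We write $\mathbb C=\operatorname{span}(1,\mathbf k)$ and identify $z+\mathbf iw$ with $(z,w)\in\mathbb C^2$. All spans and dimensions are real. For $\lambda\in\mathbb C$,

$$(z,w)\lambda=(z\lambda,w\lambda),\qquad (z,w)\mathbf i=(-\bar w,\bar z).\tag{3}$$

Put $h=\pi/n$ and $\zeta=e^{\mathbf kh}$. In *standard position*, $\widehat C_n$ is generated by $\zeta$, and $\widehat D_n$ by $\zeta$ and $\mathbf i$. Conjugating $G$ does not change $\mathcal E_D$ for quaternions, SVD or QCQP, so we assume standard position for these.

### 4.2 The Problem of Switching

Along a suitable loop of inputs, the ensemble must switch from one label to another. At the switch, two parts are nearly correct for different labels. Subtracting their outputs cancels the offset, and leaves a constant that restricts where the switch can occur.

**Lemma 3.** *Let $u,u'$ be unit vectors at angle at least $\gamma>0$. Let $y,y'$ be nonzero vectors within angle $\epsilon$ of $u,u'$ respectively. If $\sigma=\epsilon/\sin(\gamma/2)<1$, then $y-y'$ is nonzero and lies within angle $\arcsin\sigma$ of $\operatorname{span}(u,u')$.*

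*Proof.* Let $v=|y|u-|y'|u'$. Projecting onto $u-u'$ gives $|v|\ge(|y|+|y'|)\sin(\gamma/2)$. Hence $|y-y'-v|\le\epsilon(|y|+|y'|)\le\sigma|v|$. □

**Theorem 4.** *For every finite $G$ there are $a_G,b_G>0$ such that, for all $K\ge2$,*

$$a_G/K^2\le\mathcal E_{\rm quat}(G,K)\le b_G/K.$$

*For $G=C_n$ with $n\ge1$, the upper bound has the right order:*

$$\mathcal E_{\rm quat}(C_n,K)\ge\frac{2\sqrt2}{K}\sin\frac{\pi}{2n}.$$

*Proof of the lower bounds.* Suppose every input has a part with error less than $2\epsilon\le\pi$. Let $\gamma$ be the least angle between distinct elements of $\widehat G$, and let $\sigma=\epsilon/\sin(\gamma/2)$. If $\sigma\ge1$ both bounds hold, so assume $\sigma<1$.

Let $A_i$ be the open set of $p\in\mathrm{Sp}(1)$ such that $c_i+\delta(p\widehat G)$ is nonzero and at angle less than $\epsilon$ from $p$. The open sets $B_g=\{p:pg\in\bigcup_iA_i\}$, for $g\in\widehat G$, cover $\mathrm{Sp}(1)$. They satisfy $B_{-g}=-B_g$.

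Fix $q$. The circle $\{qe^{\mathbf kt}\}$ is closed under negation, so it meets at least two of the $B_g$. It is connected, so two of them overlap on it. Thus some point $p$ of the circle has $pg\in A_i$ and $pg'\in A_j$ with $g\ne g'$. By lemma 3, $c_i\ne c_j$, and

$$d_{ij}=\frac{c_i-c_j}{|c_i-c_j|}\ \text{ is within angle }\arcsin\sigma\text{ of }p\operatorname{span}(g,g').\tag{4}$$

Now choose $q$ uniformly at random, so that each $\bar qd_{ij}$ is uniform on $\mathrm{Sp}(1)$.

If $G=C_n$, then $p\operatorname{span}(g,g')\subset q\mathbb C$. So equation 4 implies that $\bar qd_{ij}=(z,w)$ has $|w|\le\sigma$. Since $|w|^2$ is uniform on $[0,1]$, this has probability $\sigma^2$ for each unordered pair $\{i,j\}$. Some pair works for every $q$, so $\binom K2\sigma^2\ge1$. With $\gamma=\pi/n$, this is the stated bound.

For general $G$, equation 4 puts $\bar qd_{ij}$ within $\arcsin\sigma$ of the set of products $e^{\mathbf kt}u$, where $u$ is a unit vector in some $\operatorname{span}(g,g')$. This set lies in finitely many smooth images of a 2-torus, so its neighborhood has measure $O_G(\sigma)$. Hence $K^2\sigma$ is bounded below by a positive constant. □

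The upper bound is proved in appendix B.1. Pure classification has error $\Theta(K^{-1/3})$, the radius needed to cover a compact 3-manifold with $K$ balls. So, unlike an angle offset in 2D, a shared quaternion offset improves on classification.

Without symmetry there is an explicit solution. Identify $\mathbb H$ isometrically with the vectors in $\mathbb R^5$ of coordinate sum zero, and let $P$ be the orthogonal projection onto them. Split $q=q_+-q_-$ into positive and negative parts, and set

$$\delta(\pm q)=\frac{P(q_++q_-)}{\|q\|_1},\qquad\text{so that}\qquad \delta-P\frac{2q_\mp}{\|q\|_1}=\pm\frac q{\|q\|_1}.$$

One of $q_+,q_-$ has at most two nonzero coordinates, so one of the points $2q_\pm/\|q\|_1$ lies on an edge of the standard simplex. Cut each of the ten edges into $N\ge2$ equal segments, and apply $-P$ to their midpoints to obtain $K=10N$ buckets. Since $\|q\|_1\le\sqrt5$, the error is at most $2\arcsin(5\sqrt{10}/K)$. This use of disjoint faces of a simplex is borrowed from the van Kampen–Flores theorem; see [Matoušek 2003].

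The switching argument also applies to the 6D representation.

**Theorem 5.** *Let $G$ be $C_n$ or $D_n$ in standard position, with $n\ge2$. Then $\mathcal E_{\rm 6D}(G,K)\ge2\sin(\pi/n)/K^2$ for all $K\ge2$.*

*Proof.* Suppose every input has a part with error less than $\theta\le\pi$. Put $\sigma=\theta/\sin(\pi/n)$. As before, we may assume $\sigma<1$. Let $a_i$ and $\delta_1$ be the first three coordinates of $c_i$ and $\delta$, and let $\hat x,\hat z$ be the unit vectors on the $x$- and $z$-axes.

Let $A$ be the open set of rotations $M$ for which some $a_i+\delta_1(MG)$ is nonzero and at angle less than $\theta$ from $M\hat x$. Since $G\hat x=C_n\hat x$, the $n$ sets $Ag$ with $g\in C_n$ cover $\mathrm{SO}(3)$.

For a unit vector $u$, the rotations with $M\hat z=u$ form a $C_n$-invariant circle. All $n$ sets meet it, so two overlap on it. By lemma 3 with $\gamma=2\pi/n$, some nonzero $a_i-a_j$ is within angle $\arcsin\sigma$ of $u^\perp$. For each pair $\{i,j\}$, these $u$ form a band covering a fraction $\sigma$ of the sphere. So $\binom K2\sigma\ge1$. □

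### 4.3 Exact Estimation with One Offset

We now come to the main result.

**Theorem 6.** *For every finite $G\subset\mathrm{SO}(3)$, there is an exact shared-offset ensemble in the SVD representation, and one in the QCQP representation. Its offset is Lipschitz, and its number of buckets is given in Table 1.*

Table 1. Buckets sufficient for zero error ($n\ge2$).

| Symmetry | $C_1$ | $C_n$ | $D_n$ | $T$ | $O$ | $I$ |
|---|---|---|---|---|---|---|
| Buckets | 1 | 4 | 7 | 10 | 26 | 22 |

A linear map turns a QCQP ensemble into an SVD ensemble with the same parts (appendix A), so we work with QCQP. Write $\Pi[E]$ for the orthogonal projection onto a subspace $E\subset\mathbb H$.

The idea is that the kernel of a sum of positive semidefinite matrices is the intersection of their kernels. At most inputs, the kernel of our offset is the line through one label, and the zero bucket is correct. On a wall where the label changes, the kernel grows to the plane spanned by both labels. If one of the two stays in a fixed hyperplane along the wall, then intersecting with that hyperplane recovers it along the whole wall.

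**Lemma 7.** *Let $F\subset\mathrm{Sp}(1)$ be a closed set containing a label of every input, and put $V(x)=\operatorname{span}(x\cap F)$. Let $E_1,\dots,E_K$ be subspaces such that, for every $x$, some $V(x)\cap E_i$ is the line through a label of $x$. Then the buckets $\Pi[E_i^\perp]$ and a Lipschitz offset form an exact QCQP ensemble.*

*Proof.* Let $\rho$ be the spherical distance to $F$, and let $V_t(x)=\operatorname{span}\{p\in x:\rho(p)\le t\}$. Following the pattern of the Lovász extension [Lovász 1983], define

$$\delta(x)=\int_0^\pi\Pi[V_t(x)^\perp]\,dt.\tag{5}$$

The spaces $V_t(x)$ increase with $t$, and equal $V(x)$ for small $t$. So $\delta(x)$ is positive semidefinite with kernel $V(x)$.

Grouping the values of $t$ by the set of labels they admit gives

$$\delta(q\widehat G)=\sum_{\emptyset\ne S\subset\widehat G}\max\Big\{0,\ \min_{g\notin S}\rho(qg)-\max_{g\in S}\rho(qg)\Big\}\,\Pi[(q\operatorname{span}S)^\perp],$$

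where an empty minimum is $\pi$. Each projection is a constant matrix conjugated by left multiplication by $q$. So every term is Lipschitz in $q$.

Finally, $\delta(x)+\Pi[E_i^\perp]$ is positive semidefinite with kernel $V(x)\cap E_i$. When this is the line through a label, part $i$ is defined and correct. □

We say that $E_i$ *serves* $x$ when this happens. The subspace $\mathbb H$, whose bucket is zero, serves every $x$ with $\dim V(x)=1$. This settles $C_1$.

*Proof of theorem 6 for $C_n$.* We choose the label by a vote among three linear forms. For $q=(z,w)$, put

$$z_1=z,\qquad z_2=w,\qquad z_3=-z-w.$$

For $a\in\mathbb Z/n$, let the sector $S_a$ consist of the nonzero complex numbers with argument in $(ah,(a+1)h)$ modulo $\pi$. Let $\Omega_a$ be the set of $q\in\mathrm{Sp}(1)$ such that either

- at least two of $z_1,z_2,z_3$ lie in $S_a$, or
- they lie in three different sectors, and $z_1\in S_a$.

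The sets $\Omega_a$ are open and pairwise disjoint, and $\Omega_a\zeta=\Omega_{a+1}$.

Their union $\Omega$ contains every $q$ for which each nonzero $z_m$ lies in a sector. This is clear if all three are nonzero. If one vanishes, the other two are nonzero and opposite, so they lie in the same sector. In particular $\Omega$ is dense, and $F=\overline{\Omega_0}$ contains a label of every input.

Take the four subspaces $\mathbb H$ and $E_m=\{z_m\in\mathbb R\}$, $m=1,2,3$.

If $x$ meets $\Omega$, it has a label $q\in\Omega_0$. Its labels other than $\pm q$ lie in the other open sets $\Omega_a$, which miss $F$. So $V(x)=\mathbb Rq$.

Therefore, if $\dim V(x)>1$, then $x$ misses $\Omega$, and some $z_m$ is nonzero with argument in $h\mathbb Z$. Multiplying by a power of $\zeta$ gives a label $q$ whose $z_m$ is real and nonzero. All labels lie in $q\mathbb C$, so $V(x)=q\mathbb C$. Then $V(x)\cap E_m=\mathbb Rq$, and lemma 7 applies. □

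The other groups are treated in appendices B.2 and B.3. The hyperplanes $E_m$ have normals $\mathbf k$, $\mathbf j$ and $\mathbf k-\mathbf j$. In the SVD representation, the four buckets are therefore zero and three reflections:

$$0,\qquad\begin{bmatrix}1&0&0\\0&1&0\\0&0&-1\end{bmatrix},\qquad\begin{bmatrix}1&0&0\\0&-1&0\\0&0&1\end{bmatrix},\qquad\begin{bmatrix}1&0&0\\0&0&1\\0&1&0\end{bmatrix}.\tag{6}$$

For $n\ge3$ their number cannot be reduced. This follows from a standard degree argument, given in appendix B.4.

**Theorem 8.** *Suppose $G$ contains a rotation of order at least three, and let $\alpha$ be the least nonzero rotation angle in $G$. Then $\mathcal E_D(G,3)\ge\alpha/2$ for every representation $D$.*

## 5 DISCUSSIONS

Theorem 6 uses nine regression outputs, where ensembles of four quaternion, 6D or SVD functions use 16, 24 or 36. The buckets in equation 6 do not depend on $n$. They can therefore be fixed once for a dataset that mixes cyclic symmetries, such as the chairs and tables of [Xiang 2021].

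The eigenvalue gap of the exactly correct part is not bounded below, since for the zero bucket it closes as the input approaches a wall. A trained classifier should hand over to the bucket of the wall slightly early. Lemma 2 shows that this can be done for every positive tolerance, without adding buckets. We have run no experiments, and do not claim that gradient descent finds these solutions.

Several questions remain open. We have not determined the least number of SVD buckets for $C_2$ or for the non-cyclic groups. The exact quaternion rate for non-cyclic groups and the exact 6D rate are also unknown. We have not analyzed axis-angle or Euler angle offsets beyond theorem 8, or offsets combined with the bucket by multiplying rotations.

## 6 CONCLUSION

Whether a self-selecting ensemble needs separate regression functions depends on its representation. With quaternions, sharing the offset always leaves an error, of order exactly $1/K$ under cyclic or no symmetry. With SVD or QCQP, one offset and at most 26 constants remove the topological error for every finite symmetry, and four constants do so for every cyclic one.

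## A MATHEMATICS REVIEW

The relation between the SVD and QCQP representations is classical [Horn 1987]. The entries of $R(p)$ are quadratic forms in the unit quaternion $p$. So there is a linear map $\Lambda$ from symmetric $4\times4$ matrices to $3\times3$ matrices with $\Lambda(pp^T)=-R(p)$. The identity $\operatorname{tr}(R(p)^TR(q))=4(p\cdot q)^2-1$ extends by linearity to

$$\operatorname{tr}(\Lambda(A)^TR(q))=\operatorname{tr}A-4q^TAq.$$

Thus the SVD representation is defined at $\Lambda(A)$ exactly when the QCQP representation is defined at $A$, and the two give the same rotation. Applying $\Lambda$ to the buckets and the offset preserves every part of an ensemble.

## B ADDITIONAL THEORETICAL RESULTS

### B.1 Quaternion Ensembles

*Proof of the upper bound in theorem 4.* For large $N$, we construct $O(N)$ buckets with error $O(1/N)$. All constants depend only on $G$.

Take a convex polytope in $\mathbb H$ that contains $0$ in its interior and is invariant under right multiplication by $\widehat G$. Let $Y$ be the barycentric subdivision of its boundary. Radial projection identifies $X$ with $Y/\widehat G$. The group permutes the simplices freely, since an element preserving a simplex fixes its nonzero barycenter. Let $F$ be the union of one closed tetrahedron from each orbit, and let $B$ be its intersection with the 2-skeleton.

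*Triangles.* From each orbit of triangles, choose one,

$$\tau=\{a+sb+tc:\ s,t\ge0,\ s+t\le1\}.$$

Let $g,g'$ carry its two adjacent tetrahedra to the chosen ones. For $y=a+sb+tc$, put $\delta_\tau(y)=(a+sb)g+tcg'$. Then

$$\delta_\tau(y)+tc(g-g')=yg,\qquad\delta_\tau(y)+(a+sb)(g'-g)=yg'.\tag{7}$$

Each correction depends on just one parameter. Take as buckets $tc(g-g')$ and $(a+sb)(g'-g)$ for $s,t\in\{0,1/N,\dots,1\}$. These include zero.

The parts of the chosen triangles at distance at least $1/N$ from the 1-skeleton embed disjointly in $X$. By the Tietze extension theorem, the functions $\delta_\tau$ on these parts extend to a continuous $\delta_0:X\to\mathbb H$ with $|\delta_0|=O(1)$.

*Edges.* Add the buckets $Nu$, where $u$ runs through a $1/N$-net of the 1-skeleton with $O(N)$ points.

For every $y\in B$, some bucket plus $\delta_0(y\widehat G)$ is now nonzero and at angle less than $C/N$ from $y$, for a constant $C$. If $y$ is within $1/N$ of the 1-skeleton, this holds because $Nu+\delta_0=Ny+O(1)$ for a suitable $u$. Otherwise $y$ is interior to a triangle $\tau g$ or $\tau g'$, and it follows from equation 7 by rounding $t$ or $s$. The same property then holds on an open subset $U$ of $F$ containing $B$.

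*Tetrahedra.* Choose a continuous $\chi:F\to[0,1]$ equal to $0$ on $B$ and to $1$ outside $U$. Define

$$\delta(y\widehat G)=\delta_0(y\widehat G)+N\chi(y)y\qquad(y\in F).$$

A point of $F\setminus B$ is the only point of its orbit in $F$, so $\delta$ is well defined. It is continuous because $F\to X$ is a quotient map. On $U$, adding a nonnegative multiple of $y$ does not increase the angle to $y$. Outside $U$, the zero bucket gives $Ny+O(1)$. The error is $O(1/N)$ in both cases. □

### B.2 Dihedral Symmetry

*Proof of theorem 6 for $D_n$.* Here $h\le\pi/2$. Allowing $0$ to have any argument, let

$$F=\{(z,w)\in\mathrm{Sp}(1):\ \arg z\in[0,\pi],\ \arg w\in[0,h]\}.$$

To see that $F$ contains a label of every input, index the cells $\arg z\in[ah,(a+1)h]$, $\arg w\in[bh,(b+1)h]$ by $a,b\in\mathbb Z/2n$. By equation 3, $\zeta$ sends $(a,b)$ to $(a+1,b+1)$, and $\mathbf i$ sends it to $(n-1-b,-1-a)$. The latter adds $n$ to $a-b$. So we can first arrange $a-b\in\{0,\dots,n-1\}$, and then $b=0$.

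We apply lemma 7 with the seven subspaces

$$\mathbb H,\quad\mathbb C\times\mathbb R,\quad\mathbb R\times\mathbb C,\quad0\times\mathbb C,\quad\mathbb R\zeta\times\mathbb R\zeta,\quad\mathbb R\zeta^{-1}\times\mathbb R,\quad\mathbb R\times0.$$

Fix $x$, and assume that $V=V(x)$ has dimension at least two.

*Case 1: some label has $zw=0$.* Then every label lies in $\mathbb C\times0$ or $0\times\mathbb C$. So $V\cap(0\times\mathbb C)$ is spanned by the labels $(0,w)$ with $\arg w\in[0,h]$. Unless $x=\widehat G$, there is exactly one such label, and $0\times\mathbb C$ serves $x$. If $x=\widehat G$, then $1\in x\cap F$ and $\mathbb R\times0$ serves $x$.

In the remaining cases all labels have $zw\ne0$. They form two orbits under $\zeta$, each with at most two points in $F$.

*Case 2: one orbit has two points in $F$.* These are $q$ and $q\zeta$, where $q=(re^{\mathbf k\phi},s)$ with $r,s>0$ and $0\le\phi\le\pi-h$. The other orbit consists of

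$$q\mathbf i\zeta^a=(-s,\ re^{-\mathbf k\phi})\zeta^a.$$

For such a point to lie in $F$, its second coordinate requires $ah\in[\phi,\phi+h]$ modulo $2\pi$. Its first coordinate then requires $ah\equiv0$ or $\pi$. This leaves three possibilities.

- If $0<\phi<\pi-h$, then $V=q\mathbb C$, which meets $\mathbb C\times\mathbb R$ in $\mathbb Rq$.
- If $\phi=0$, then $V=q\operatorname{span}(1,\mathbf k,\mathbf i)$. The plane $\mathbb R\zeta\times\mathbb R\zeta=\operatorname{span}(q\zeta,q\mathbf i\zeta)$ meets it in $\mathbb Rq\zeta$, because $\mathbf i\zeta$ has a nonzero $\mathbf j$ component.
- If $\phi=\pi-h$, then again $V=q\operatorname{span}(1,\mathbf k,\mathbf i)$. The plane $\mathbb R\zeta^{-1}\times\mathbb R=\operatorname{span}(q,q\mathbf i\zeta^{-1})$ meets it in $\mathbb Rq$, for the same reason.

*Case 3: each orbit has exactly one point in $F$.* Call these $q,q'$, with pairs of arguments $(\alpha,\beta)$ and $(\alpha',\beta')$ in $[0,\pi]\times[0,h]$. By equation 3, both $\alpha+\beta'$ and $\alpha'+\beta$ lie in $h\mathbb Z$, and

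$$(\alpha'-\beta')-(\alpha-\beta)\equiv\pi\pmod{2\pi}.$$

The left side has absolute value at most $\pi+h$. After exchanging $q$ and $q'$ if necessary, it equals $\pi$. Then $\alpha+\beta'=\beta+\alpha'-\pi\le h$, so $\alpha+\beta'$ is $0$ or $h$.

- If it is $0$, then $\alpha=0$ and $\alpha'=\pi-\beta$. Here $\beta\ne0$, since otherwise $q\zeta\in F$. So $0<\alpha'<\pi$.
- If it is $h$, then $\alpha'=\pi$ and $\alpha\le h$. Here $\alpha\ne0$, since otherwise $\beta'=h$ and $q'\zeta^{-1}\in F$. So $0<\alpha<\pi$.

In both cases exactly one of $q,q'$ lies in the hyperplane $\mathbb R\times\mathbb C$, which therefore serves $x$. □

### B.3 Polyhedral Symmetry

*Proof of theorem 6 for $T$, $O$ and $I$.* Take the Voronoi tiling of $\mathrm{Sp}(1)$ by the points of $\widehat G$, and let $F$ be the tile of $1$:

$$F=\{q:\operatorname{Re}q\ge\operatorname{Re}(qg)\text{ for all }g\in\widehat G\}.$$

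Since $\widehat G$ spans $\mathbb H$ and is closed under negation, $\operatorname{Re}q>0$ on $F$. For $q\in F$, define

$$S=\{g\in\widehat G:\operatorname{Re}(qg)=\operatorname{Re}q\},\qquad E_S=\{v\in\mathbb H:\operatorname{Re}(vg)=\operatorname{Re}v\text{ for all }g\in S\}.$$

The labels of $x=q\widehat G$ in $F$ are $qS$. So $V(x)=qW$, where $W=\operatorname{span}S$. Since $1\in W$, this subspace is closed under quaternion conjugation.

We claim that $qW\cap E_S=\mathbb Rq$. The intersection contains $q$. Given $v$ in it, subtract a multiple of $q$ so that $\operatorname{Re}v=0$. Then $v\cdot\bar g=\operatorname{Re}(vg)=0$ for all $g\in S$, so $v\perp W$. Writing $v=qy$ with $y\in W$, we obtain

$$0=v\cdot y=\operatorname{Re}(qy\bar y)=|y|^2\operatorname{Re}q.$$

Hence $v=0$, which proves the claim.

The set $S$ depends only on the cell of the tiling that contains $q$ in its relative interior. From each $\widehat G$-orbit of cells, choose one contained in $F$ and take its subspace $E_S$. Every input has a label in the relative interior of a chosen cell, so lemma 7 applies.

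It remains to count the orbits. The action on cells is free, since an element preserving a cell fixes the nonzero sum of its vertices. The three tilings are classical; see [Montesinos 1987]. Dividing the total number of cells by $|\widehat G|$ gives the last column of Table 2. □

Table 2. Voronoi tilings of the binary polyhedral groups.

| $G$ | Tile | Tiles | Faces | Edges | Vertices | Orbits |
|---|---|---|---|---|---|---|
| $T$ | octahedron | 24 | 96 | 96 | 24 | 10 |
| $O$ | truncated cube | 48 | 336 | 576 | 288 | 26 |
| $I$ | dodecahedron | 120 | 720 | 1200 | 600 | 22 |

### B.4 Three Buckets

We use the join construction of [Schwarz 1966] and the following case of the equivariant Hopf theorem [tom Dieck 1987, §II.4]. Let a group of order $n$ act smoothly and freely on a closed connected oriented 3-manifold and on $S^3$, preserving both orientations. Then any two equivariant maps from the manifold to $S^3$ have degrees congruent modulo $n$.

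*Proof of theorem 8.* Choose coordinates so that $C_n\subset G$ with $n\ge3$. Suppose that the three open sets $U_i=\{e_i<\alpha/2\}$ cover $X$.

For $MG\in U_i$, there is a unique $g_i(M)\in G$ such that $f_i(MG)g_i(M)$ is at distance less than $\alpha/2$ from $M$. The function $g_i$ is locally constant, and $g_i(Mg)=g_i(M)g$. A partition of unity on $X$ combines the three functions into an equivariant map $\mathrm{SO}(3)\to G*G*G$.

This join is a 2-dimensional complex on which $C_n$ acts freely. Let the generator of $C_n$ act on $S^3\subset\mathbb C^2$ by multiplication by $\zeta^2$. Since $S^3$ is simply connected, we can map the join equivariantly to $S^3$, one orbit of cells at a time. The composite $\mathrm{SO}(3)\to S^3$ has degree $0$, because it factors through a 2-dimensional complex.

On the other hand, $\pm(z,w)\mapsto(z^2,w^2)/|(z^2,w^2)|$ is an equivariant map $\mathrm{SO}(3)\to S^3$ of degree $2$. So $n$ divides $2$, a contradiction. □
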